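# ON THE STRONG GAUSSIAN APPROXIMATION OF THE SHIFT METHOD FOR RANDOM VARIABLES DEPENDING ON A STOPPING TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The shift method estimates $\mathbb EF$ by averaging $F$ along the shifts of one i.i.d. sequence. Let $T$ be a stopping time and let $F\in L^p(\mathcal F_T)$ be centered, with $2<p<\infty$. We prove that if $\mathbb ET<\infty$, then on a suitable space

$$\sum_{n=0}^{N-1}F\circ\theta^n=\sigma W(N)+o(N^{1/p})\qquad\text{a.s. and in }L^p,$$

where $W$ is a Brownian motion. This is the optimal Komlós–Major–Tusnády rate for independent samples, and the assumption on $T$ does not depend on $p$. For $p=2$ the error is $o(\sqrt N)$, with Gaussian summands whose variances converge to $\sigma^2$.

Both assumptions are necessary. For every $T$ with infinite mean, the approximation fails for some $F\in L^p(\mathcal F_T)$. For integrable $T$, it fails for every centered $\mathcal F_T$-measurable $F\notin L^p$. If only $\mathbb ET^\alpha<\infty$, with $p>2$ and $\frac p{2p-2}<\alpha<1$, the error is $o(N^{1-\alpha(1-1/p)})$. Examples with $\sigma=0$ show that this rate cannot be improved.

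## 1 INTRODUCTION.

A simulated random variable usually consumes a random number of calls to the generator. The shift method reuses these calls from one sample to the next, so its samples are dependent. We determine when their sums can be approximated by Gaussian sums at the same rate as sums of independent samples.

Let $U_1,U_2,\dots$ be the coordinates of $[0,1]^{\mathbb N}$ under the product Lebesgue measure $\mathbb P$. Let $\theta(U_1,U_2,\dots)=(U_2,U_3,\dots)$ and $\mathcal F_n=\sigma(U_1,\dots,U_n)$. Throughout, $T\ge1$ is an a.s. finite stopping time, and $F$ is real, $\mathcal F_T$-measurable, integrable and centered. We write

$$S_N=\sum_{n=0}^{N-1}F\circ\theta^n,\qquad \sigma^2=\lim_{N\to\infty}\frac1N\mathbb ES_N^2\tag{1}$$

when the limit exists. Given i.i.d. standard normal variables $Z_i$ on an extension of the space and deterministic numbers $\sigma_i\ge0$, the approximation error is

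$$R_N=\max_{n\le N}\Big|S_n-\sum_{i=1}^n\sigma_iZ_i\Big|.\tag{2}$$

Two groups of earlier results are relevant.

The first concerns $F\in L^2(\mathcal F_T)$. Ben Alaya [1] assumed that $T$ has a moment of order greater than 2. He proved the central limit theorem and the bound $S_N=o(\sqrt N(\log N)^{3/2+\varepsilon})$. Bouleau [4] gave criteria for the law of the iterated logarithm, and Ben Alaya and Pagès [2] treated $\alpha$-mixing innovations. Since $\|\mathbb E(F\mid U_{k+1},U_{k+2},\dots)\|_2\le\|F\|_2\,\mathbb P(T>k)^{1/2}$, the theorems of Maxwell and Woodroofe [13] and of Peligrad and Utev [15] give the central limit theorem and its functional form when $\sum_k(\mathbb P(T>k)/k)^{1/2}<\infty$. This condition is strictly stronger than $\mathbb ET<\infty$.

The second concerns the size of $R_N$. For independent summands in $L^p$, $p>2$, the optimal bound $o(N^{1/p})$ is due to Komlós, Major and Tusnády [9] and Major [11]. Major [12] obtained it for $p=2$ with $\sigma_i\to\sigma$. Berkes, Liu and Wu [3] reached the rate for functions of i.i.d. sequences. Cuny, Dedecker and Merlevède [6] reached it for random iterates, for instance for bounded observables when a meeting time has a moment of order $p-1$.

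The closest work is that of Li and Wu [10]. Let $\delta_{j,p}$ be the $L^p$ norm of the change in $F$ when $U_j$ is resampled. For $p>2$ they prove $R_N=o(N^{1/p})$ a.s. under

$$\sum_j j^{1/2-1/p}\,\delta_{j,p}<\infty,\tag{3}$$

and they show that the exponent in (3) is sharp for general functionals. In our setting, however, (3) can fail for $F\in L^p(\mathcal F_T)$ even when $T$ is geometric. For bounded $F$ it can require the tail exponent of $T$ to exceed $\frac{3p}2-1$ (see Section 4).

Our main result, Theorem 1, states that for every $2\le p<\infty$,

$$\mathbb ET<\infty\ \text{ and }\ F\in L^p(\mathcal F_T)\quad\Longrightarrow\quad R_N=o(N^{1/p})\ \text{ a.s. and in }L^p,\tag{4}$$

with $\sigma_i=\sigma$ if $p>2$ and $\sigma_i\to\sigma$ if $p=2$. It contains both results of [1] recalled above. Theorem 2 is the converse, and Theorem 3 treats stopping times with a moment of order less than one.

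The Gaussian part of our proof uses the recursive scheme of Li and Wu [10]. Blocks are merged, their endpoint errors are moved into one block, and the Gaussian law is restored conditionally on the total. We prove the scalar version that we need in full. The part specific to stopping times is a moment inequality for the simulations in progress at a given instant, which replaces all dependence coefficients.

Section 2 describes these simulations. Section 3 contains the theorems and their proofs, and Section 4 gives two examples.

## 2 ALGORITHMIC ASPECT OF THE METHOD.

Put $F_n=F\circ\theta^n$ and $T_n=T\circ\theta^n$. We call the computation of $F_n$ the *run* $n$. It reads $U_{n+1},\dots,U_{n+T_n}$. For $l>n$, the event $\{n+T_n>l\}$ depends only on $U_{n+1},\dots,U_l$, so it is independent of the run $l$. This independence underlies [1, Proposition 1]. It is also used in [5] to prove concentration inequalities for one-sided codings.

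Suppose that the generator is stopped after $K$ calls. The completed runs form the centered path

$$X_K(j)=\sum_{n<j}\Big(F_n1_{\{n+T_n\le K\}}-\mathbb E\big[F_n1_{\{n+T_n\le K\}}\big]\Big),\qquad 0\le j\le K,$$

which is a function of $U_1,\dots,U_K$. Sums over runs always start at $n=0$. The interrupted runs have total size

$$Y_K=\sum_{n<K}|F_n|\,1_{\{n+T_n>K\}}.$$

Since $\mathbb EF=0$,

$$\max_{j\le K}|S_j-X_K(j)|\le Y_K+\mathbb EY_K.\tag{5}$$

Paths built from disjoint blocks of calls are independent. The dependence between blocks is therefore carried by sums like $Y_K$.

## 3 LIMIT THEOREMS FOR THE SHIFT.

Let $m(K)=\mathbb E(T\wedge K)\ge1$. The value of a constant $C$ may change from line to line.

**Proposition 1.** *Let $q>1$, and let $\xi_1,\dots,\xi_K$ be measurable functions on $[0,1]^{\mathbb N}$ such that $\xi_k=0$ on $\{T<k\}$. Then*

$$\mathbb E\Big|\sum_{n<K}\xi_{K-n}\circ\theta^n\Big|^q\le C_q\,m(K)^{q-1}\sum_{k=1}^K\mathbb E|\xi_k|^q.\tag{6}$$

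**Proof :** Write $m=m(K)$. For $n<K$ let $L_n=\#\{0\le i<n:\ i+T_i>n\}$, which is $\mathcal F_n$-measurable.

Suppose that $i_1<\dots<i_r$ are all counted in $L_n$, and put $i_{r+1}=n$. Then $T_{i_h}>i_{h+1}-i_h$ for every $h\le r$. These $r$ events depend on disjoint sets of coordinates. Summing over the gaps gives

$$\mathbb E\binom{L_n}r\le\Big(\sum_{d=1}^{K-1}\mathbb P(T>d)\Big)^r\le m^r.\tag{7}$$

Hence $\mathbb Ee^{L_n/(3m)}\le\mathbb E(1+\frac1{2m})^{L_n}\le2$, and so $\mathbb E(m+L_n)^{2q-2}\le C_qm^{2q-2}$.

Only the indices in $J=\{n<K:\ n+T_n\ge K\}$ contribute to the sum in (6). If $n\in J$, every smaller element of $J$ is counted in $L_n$. Thus

$$\sum_{n\in J}(m+L_n)^{-2}\le\sum_{l\ge0}(m+l)^{-2}\le\frac2m.$$

By Hölder's inequality,

$$\Big|\sum_{n<K}\xi_{K-n}\circ\theta^n\Big|^q\le\Big(\frac2m\Big)^{q-1}\sum_{n<K}(m+L_n)^{2q-2}\,|\xi_{K-n}\circ\theta^n|^q.$$

The variable $L_n$ is independent of $\xi_{K-n}\circ\theta^n$. Taking expectations proves (6). ∎

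**Remark :** For any measurable $H\ge0$, the choice $\xi_k=H1_{\{T>k\}}$ gives

$$\mathbb E\Big(\sum_{n<K}(H\circ\theta^n)\,1_{\{n+T_n>K\}}\Big)^q\le C_q\,m(K)^{q-1}\,\mathbb E\big[H^q(T\wedge K)\big].\tag{8}$$

The time $T$ appears inside the expectations to the first power only, whatever $q$ is. This is why one moment of $T$ will suffice for all $p$.

**Proposition 2.** *If $\mathbb ET<\infty$ and $F\in L^2(\mathcal F_T)$, the limit in (1) exists and is finite.*

**Proof :** The martingale difference $d_k=\mathbb E(F|\mathcal F_k)-\mathbb E(F|\mathcal F_{k-1})$ vanishes on $\{T<k\}$. We have the orthogonal decomposition

$$S_N=\sum_{K\ge1}\ \sum_{n<N\wedge K}d_{K-n}\circ\theta^n.$$

Apply (6) with $q=2$ to each inner sum, and add over $K$. This gives $\mathbb ES_N^2\le C\,\mathbb ET\,N\,\mathbb EF^2$.

For $F^{(l)}=\mathbb E(F|\mathcal F_l)$ the limit in (1) exists, because only finitely many covariances are nonzero. The function $F-F^{(l)}$ is centered and $\mathcal F_T$-measurable, and it tends to $0$ in $L^2$. By the bound just proved, $N^{-1/2}\|S_N(F)-S_N(F^{(l)})\|_2\to0$ as $l\to\infty$, uniformly in $N$. The result follows. ∎

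### 3.1 Strong Approximation.

**Theorem 1.** *Let $2\le p<\infty$, $\mathbb ET<\infty$, and let $F\in L^p(\mathcal F_T)$ be centered. There are i.i.d. standard normal variables $Z_i$ on an extension of the space, and deterministic numbers $\sigma_i\to\sigma$, such that*

$$N^{-1/p}R_N\longrightarrow0\qquad\text{a.s. and in }L^p.$$

*If $p>2$, one can take $\sigma_i=\sigma$ for all $i$. The case $\sigma=0$ is included.*

We need three lemmas. Besides standard stochastic calculus, they use the following published facts, in which $q>2$.

- If $\zeta_1,\dots,\zeta_M$ are i.i.d., centered and in $L^q$, Rosenthal's inequality states that $\|\sum\zeta_i\|_q\le C_q(M^{1/q}\|\zeta_1\|_q+\sqrt M\|\zeta_1\|_2)$. By Sakhanenko's theorem [16], these variables can be coupled with a standard Brownian motion $B'$ so that
$$\Big\|\sum_{i\le M}\zeta_i-\|\zeta_1\|_2\,B'(M)\Big\|_q\le C_qM^{1/q}\|\zeta_1\|_q.\tag{9}$$
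- Let $Q_\tau$ be the operator that multiplies the Hermite polynomial of degree $n$ by $\tau^n$. Nelson's inequality [14] states that $\|Q_{1/\sqrt{q-1}}\psi\|_q\le\|\psi\|_2$ for the standard Gaussian measure.
- For variables in Polish spaces, a coupling constructed for a copy of a variable can be realized with the variable itself, on an extension of its space [8, Theorem 6.10]. We use this without further comment.

All Brownian motions below are standard. The first lemma uses Föllmer's drift [7].

**Lemma 1 :** *Fix $q>2$ and $M\ge1$. Let $\tilde B$ be a continuous process on $[0,M]$ whose law has a density $f$ with respect to Wiener measure. Assume that $|\log f(w)|\le\delta(1+|w(1)|)$, with $\delta\le1$. Let $G'$ be a function of $\tilde B(M)$ with law $\mathcal N(0,M)$. Then there is a Brownian motion $B'$ on $[0,M]$ such that $B'(M)=G'$ and*

$$\big\|\sup|B'-\tilde B|\big\|_q\le C_{q,M}\,\delta+\|G'-\tilde B(M)\|_q.$$

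**Proof :** Under an auxiliary probability $P$, let $\beta$ be a Brownian motion and let $G\sim\mathcal N(0,M)$ be independent of it. Then $w(t)=\beta(t)+\frac tM(G-\beta(M))$ is a Brownian motion on $[0,M]$. Under $P'=f(w)P$, the process $w$ has the law of $\tilde B$. We may therefore take $\tilde B=w$, and then $G'$ is a function of $G$.

Let $(\mathcal G_t)$ be the augmented filtration generated by $G$ and $(\beta(s))_{s\le t}$. By martingale representation,

$$f_t:=E_P(f(w)\mid\mathcal G_t)=f_0+\int_0^th_s\,d\beta(s).$$

By Girsanov's theorem, $\beta'(t)=\beta(t)-\int_0^th_sf_s^{-1}ds$ is a $(\mathcal G_t)$-Brownian motion under $P'$. In particular it is independent of $G$. Hence $B'(t)=\beta'(t)+\frac tM(G'-\beta'(M))$ is a Brownian motion under $P'$, and

$$\sup|B'-w|\le|G'-G|+2\sqrt M\Big(\int_0^Mh_s^2ds\Big)^{1/2}\sup_tf_t^{-1}.$$

Under $P$, for every finite $r$, the hypothesis gives $\|f^{\pm1}\|_r\le C_r$ and $\|f-1\|_r\le C_r\delta$. The Burkholder–Davis–Gundy inequality then gives $\|(\int h^2)^{1/2}\|_{3q}\le C\delta$. Since $f_t^{-1}\le E_P(f^{-1}|\mathcal G_t)$, Doob's inequality gives $\|\sup f_t^{-1}\|_{3q}\le C$. Hölder's inequality, with $f\in L^3(P)$ as third factor, bounds the $L^q(P')$ norm of the last term by $C_{q,M}\delta$. ∎

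The next lemma is a scalar form of the merging step of [10]. The sum of $M$ independent errors of size $\varepsilon$ has size $\sqrt M\varepsilon$. The lemma reduces it to nearly $M^{1/q}\varepsilon$ by changing the Brownian motion.

**Lemma 2 :** *Let $q>2$ and $\rho>1/q$. There are constants $M_*$ and $C$, depending only on $q$ and $\rho$, with the following property.*

*Let $B$ be a Brownian motion on $[0,1]$, let $e\in L^q$ be a centered variable on the same space, and let $a\ge0$. Put $\varepsilon=\|e\|_q$. Let $(B^i,e_i)_{i\ge1}$ be independent copies of $(B,e)$, and let $\mathbf B$ be the Brownian motion obtained by putting the $B^i$ end to end. Then there are an integer $M\in[2,M_*]$, a number $a'\ge0$ and a Brownian motion $B'$ on $[0,M]$ such that*

$$\Big\|a\mathbf B(M)+\sum_{i\le M}e_i-a'B'(M)\Big\|_q\le M^\rho\varepsilon,\tag{10}$$

$$\Big\|\sup_{[0,M]}|a\mathbf B-a'B'|\Big\|_q\le C\varepsilon,\qquad|a-a'|\le C\varepsilon.\tag{11}$$

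**Proof :** The case $\varepsilon=0$ is trivial. We distinguish two other cases, using a threshold $\varepsilon_0=\varepsilon_0(q,\rho)$ chosen in the first.

*First case: $0<\varepsilon\le\varepsilon_0a$.* By homogeneity, assume $a=1$. Let $M\ge q$ be an integer, to be fixed below.

*Truncation.* Put $\Lambda=M^{1/(q-2)}$. Write $e_i=u_i+v_i$, where $u_i$ is $e_i1_{\{|e_i|\le\Lambda\varepsilon\}}$ minus its mean. Then

$$|u_i|\le2\Lambda\varepsilon,\qquad\|u_i\|_2\le\varepsilon,\qquad\|u_i\|_q,\ \|v_i\|_q\le2\varepsilon,\qquad\mathbb Ev_i^2\le\Lambda^{2-q}\varepsilon^2=\varepsilon^2/M.$$

Let $D=u_2+\dots+u_M$. It is independent of $B^1$, and $|D|\le\delta:=2M\Lambda\varepsilon$. By Rosenthal's inequality,

$$\Big\|\sum_{i\le M}e_i-D\Big\|_q\le C_qM^{1/q}\varepsilon.\tag{12}$$

*The endpoint.* Put $G=\mathbf B(M)$, $H=G-B^1(1)$ and $V=G+D$. Let $\Phi_M$ and $\varphi_M$ be the distribution function and the density of $\mathcal N(0,M)$. The distribution function of $V$ is $\Psi(x)=\mathbb E\Phi_1(x-H-D)$, which is continuous and strictly increasing. Define

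$$G'=\Phi_M^{-1}(\Psi(V)),\qquad\kappa(y)=\Psi^{-1}(\Phi_M(y))-y.$$

Then $G'\sim\mathcal N(0,M)$ and $V=G'+\kappa(G')$. Since $|V-G|\le\delta$, we have $|\kappa|\le\delta$.

By the definition of $\kappa$, $\mathbb E\Phi_1(y-H+\kappa(y)-D)=\mathbb E\Phi_1(y-H)$. Taylor's formula and $|\varphi_1'|\le\frac14$ give

$$\big|\mathbb E[(\kappa(y)-D)\varphi_1(y-H)]\big|\le\delta^2.$$

The left side equals $\varphi_M(y)|\kappa(y)-g(y)|$, where $g(y)=\mathbb E(D\mid G=y)$. Thus $|\kappa-g|\le\delta\min(2,\delta/\varphi_M)$. By dominated convergence, $\|\min(2,\delta/\varphi_M(G'))\|_q\to0$ as $\delta\to0$. So there is $\varepsilon_0(q,M)>0$ such that $\varepsilon\le\varepsilon_0(q,M)$ implies $\delta\le1$ and

$$\|\kappa(G')-g(G')\|_q\le\varepsilon.\tag{13}$$

To estimate $g$, write $\psi(x)=\mathbb E(u_2\mid B^2(1)=x)=cx+\psi_2(x)$, where $\psi_2$ contains only Hermite polynomials of degree at least 2. We have $|c|\le\varepsilon$ and $\|\psi_2\|_2\le\varepsilon$. Each $B^i(1)$ has correlation $M^{-1/2}$ with $G$, so Mehler's formula gives

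$$g(G)=(M-1)\,(Q_{1/\sqrt M}\psi)(G/\sqrt M).$$

Put $c'=c(M-1)/M$. By Nelson's inequality,

$$\|g(G)-c'G\|_q\le M\,\big\|Q_{\sqrt{(q-1)/M}}\,\psi_2\big\|_2\le(q-1)\varepsilon.\tag{14}$$

Take $a'=1+c'\ge0$. Since $G'$ and $G$ have the same law, (12), (13) and (14) give

$$\Big\|G+\sum_{i\le M}e_i-a'G'\Big\|_q\le(C_qM^{1/q}+q)\,\varepsilon.$$

Fix $M=M_1(q,\rho)$ so large that the right side is at most $M^\rho\varepsilon$. Then fix $\varepsilon_0=\varepsilon_0(q,M_1)$.

*The path.* Let $\tilde B(t)=\mathbf B(t)+D\min(t,1)$, so that $\tilde B(M)=V$. Condition on $(B^i,e_i)_{2\le i\le M}$ and apply the Cameron–Martin formula to $B^1$. This shows that the law of $\tilde B$ has a density $f(w)$, equal to the average of $\exp(xw(1)-x^2/2)$ when $x$ follows the conditional law of $D$ given the increments on $[1,M]$. Hence $|\log f(w)|\le\delta(1+|w(1)|)$.

Lemma 1 provides a Brownian motion $B'$ with $B'(M)=G'$ and $\|\sup|B'-\mathbf B|\|_q\le C\delta$. This proves (10). It also proves (11), because $|a'-1|\le\varepsilon$ and $\delta$ is now a fixed multiple of $\varepsilon$.

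*Second case: $a<\varepsilon/\varepsilon_0$.* The variables $\zeta_i=aB^i(1)+e_i$ are i.i.d. and centered, with $\|\zeta_i\|_q\le C'\varepsilon$ for some $C'=C'(q,\rho)$. Take $a'=\|\zeta_1\|_2$. Choose $M=M_2\ge2$ so that $C_qC'M^{1/q}\le M^\rho$, with $C_q$ as in (9). Then (9) gives (10). Both $a$ and $a'$ are at most a constant times $\varepsilon$, so (11) holds too.

The lemma follows with $M_*=\max(M_1,M_2)$. ∎

We now iterate this step. For $q>2$, define the nondecreasing function

$$r(K)=\Big(m(K)^{q-1}\,\mathbb E\big[|F|^q\,T\,1_{\{T\le K\}}\big]\Big)^{1/q}.$$

**Lemma 3 :** *Let $q>2$ and $1/q<\gamma\le1/2$. Assume that*

$$\sum_{k\ge0}\big(2^{-k\gamma}r(2^k)\big)^q<\infty.\tag{15}$$

*Then there are integers $K_k$ with $K_0=1$ and $2\le K_{k+1}/K_k\le M_*$, numbers $s_k\ge0$, and for each $k$ a coupling of $(U_1,\dots,U_{K_k})$ with a Brownian motion $W_k$ on $[0,K_k]$, such that*

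$$\sum_k\big(K_k^{-\gamma}\Delta_k\big)^q<\infty,\qquad\text{where}\quad\Delta_k=\Big\|\max_{j\le K_k}|X_{K_k}(j)-s_kW_k(j)|\Big\|_q.\tag{16}$$

*If $\gamma<1/2$, all the $s_k$ can be taken equal.*

**Proof :** Fix $\rho\in(1/q,\gamma)$, and let $M_*$ be given by Lemma 2. Start with $s_0=0$ and any $W_0$.

Suppose that level $k$ has been constructed. Put $K=K_k$, $e=X_K(K)-s_kW_k(K)$ and $\varepsilon_k=\|e\|_q$. Apply Lemma 2 to this $e$, with $B(t)=K^{-1/2}W_k(Kt)$ and $a=s_k\sqrt K$. Take for the independent copies those attached to consecutive blocks of $K$ coordinates. Define

$$K_{k+1}=MK,\qquad W_{k+1}(t)=\sqrt K\,B'(t/K),\qquad s_{k+1}=a'/\sqrt K.$$

Let $\mathbf X$ be the path obtained by putting the paths $X_K\circ\theta^{iK}$, $0\le i<M$, end to end. Every run counted in $\mathbf X$ is counted in $X_{MK}$. A run counted only in $X_{MK}$ passes the end of its own block and satisfies $T_n\le MK$. Apply (8) in each block, with $H=|F|1_{\{T\le MK\}}$. Centering at most doubles the bound, so

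$$\Big\|\max_{j\le MK}|X_{MK}(j)-\mathbf X(j)|\Big\|_q\le C\,r(K_{k+1}).\tag{17}$$

The difference $\mathbf X(j)-a\mathbf B(j/K)$ is the sum of the endpoint errors of the preceding blocks and of the error within the current block. Its maximum over $j$ therefore has $L^q$ norm at most $M\varepsilon_k+M^{1/q}\Delta_k$. Together with (10), (11) and (17), this gives

$$\begin{aligned}\varepsilon_{k+1}&\le M^\rho\varepsilon_k+C\,r(K_{k+1}),\\ \Delta_{k+1}&\le M^{1/q}\Delta_k+C\varepsilon_k+C\,r(K_{k+1}),\\ \sqrt{K_k}\,|s_{k+1}-s_k|&\le C\varepsilon_k.\end{aligned}\tag{18}$$

Each interval $(2^{l-1},2^l]$ contains at most one $K_k$. By (15), the sequence $K_k^{-\gamma}r(K_k)$ is therefore in $\ell^q$. Divide the first two lines of (18) by $K_{k+1}^\gamma=M^\gamma K_k^\gamma$. The coefficients $M^{\rho-\gamma}$ and $M^{1/q-\gamma}$ are at most $2^{\rho-\gamma}<1$. Since convolution with a summable sequence preserves $\ell^q$, we obtain first $(K_k^{-\gamma}\varepsilon_k)\in\ell^q$ and then (16).

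If $\gamma<1/2$, the third line of (18) shows that $s_k$ has a limit $s$, and that

$$K_k^{1/2-\gamma}|s_k-s|\le C\sum_{j\ge k}2^{-(j-k)(1/2-\gamma)}K_j^{-\gamma}\varepsilon_j.$$

The right side is in $\ell^q$. Replacing $s_k$ by $s$ increases $\Delta_k$ by at most $C\sqrt{K_k}|s_k-s|$, so (16) still holds. ∎

**Proof of Theorem 1 :** Replace $T$ by $\max(T,\lceil|F|^p\rceil)$. This is a stopping time, because $\{T\le n\}\cap\{|F|^p\le n\}\in\mathcal F_n$. It is integrable, and $F$ is measurable with respect to its $\sigma$-field. We may thus assume that $|F|^p\le T$.

Take $\gamma=1/p$ and $q=2p$. Then

$$\sum_k\big(2^{-k\gamma}r(2^k)\big)^q\le(\mathbb ET)^{q-1}\sum_k4^{-k}\,\mathbb E\big[T^31_{\{T\le2^k\}}\big]\le\tfrac43(\mathbb ET)^q,$$

so Lemma 3 applies.

*Assembling the blocks.* Put $N_0=0$ and $N_{k+1}=N_k+K_k$. Use the $k$-th coupling of Lemma 3 on the coordinates $U_{N_k+1},\dots,U_{N_{k+1}}$, independently for different $k$. For $i=N_k+j$ with $1\le j\le K_k$, let $Z_i=W_k(j)-W_k(j-1)$ and $\sigma_i=s_k$. The $Z_i$ are i.i.d. standard normal.

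By (5), the error made within block $k$ is at most

$$\mathcal E_k=\max_{j\le K_k}\big|X_{K_k}(j)\circ\theta^{N_k}-s_kW_k(j)\big|+Y_{K_k}\circ\theta^{N_k}+\mathbb EY_{K_k}.$$

If $N_k<N\le N_{k+1}$, then $K_k\le M_*N$, and so

$$N^{-\gamma}R_N\le M_*^\gamma\sum_{j\le k}2^{-(k-j)\gamma}K_j^{-\gamma}\mathcal E_j.$$

By (16), the first term of $\mathcal E_k$ is $o(K_k^\gamma)$ a.s. and in $L^q$. As $q\ge p$, it follows that $N^{-\gamma}R_N\to0$ a.s. and in $L^p$, provided that

$$K_k^{-\gamma}\,Y_{K_k}\circ\theta^{N_k}\longrightarrow0\qquad\text{a.s. and in }L^p.\tag{19}$$

*The interrupted runs.* By (8) with exponent $p$, and by dominated convergence,

$$\mathbb EY_K^p\le C\,\mathbb E[|F|^p(T\wedge K)]=o(K).$$

This is the $L^p$ part of (19).

Let $Y'_K$ be the part of $Y_K$ coming from runs with $T_n\le K$. Then $\mathbb P(Y_K\ne Y_K')\le K\,\mathbb P(T>K)$, and $\sum_kK_k\mathbb P(T>K_k)\le2\,\mathbb ET$. Also $\|Y_K'\|_q\le Cr(K)$ by (8), so that $\sum_k\mathbb E(K_k^{-\gamma}Y'_{K_k})^q<\infty$. The Borel–Cantelli lemma gives the almost sure part of (19).

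*The variance.* We have $\big|\|S_{K_k}\|_2-s_k\sqrt{K_k}\big|\le\|\mathcal E_k\|_2=o(\sqrt{K_k})$. Proposition 2 then gives $s_k\to\sigma$. If $p>2$, then $\gamma<1/2$ and the $s_k$ can be taken equal. Their common value must be $\sigma$. ∎

**Corollary 1.** *Let $\mathbb ET<\infty$ and let $F\in L^2(\mathcal F_T)$ be centered. The polygonal line through the points $(n/N,S_n/\sqrt N)$ converges in law in $C[0,1]$ to $\sigma W$, where $W$ is a Brownian motion, and*

$$\limsup_{N\to\infty}\frac{\pm S_N}{\sqrt{2N\log\log N}}=\sigma\qquad\text{a.s.}$$

*If moreover $F\in L^p$ with $2<p<\infty$, the Prokhorov distance between the two laws on $C[0,1]$ is $o(N^{-(p-2)/(2p+2)})$.*

**Proof :** Choose $W$ with $W(n)=Z_1+\dots+Z_n$. The sums $\sum_{i\le n}(\sigma_i-\sigma)Z_i$ have the law of a Brownian motion observed at times that are $o(n)$. Their maximum modulus up to $N$ is thus $o(\sqrt N)$ in $L^2$ and $o(\sqrt{N\log\log N})$ a.s. The first two assertions now follow from Theorem 1 with $p=2$.

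Let $p>2$. The largest oscillation of $W$ over the unit intervals of $[0,N]$ is $O(\sqrt{\log N})$ in $L^p$. Hence the uniform distance between the two rescaled paths has $L^p$ norm $\eta_N=o(N^{1/p-1/2})$. By Markov's inequality, the Prokhorov distance is at most $\eta_N^{p/(p+1)}$. ∎

### 3.2 Necessity Of The Assumptions.

Fix $2\le p<\infty$. We say that the approximation *fails* for $F$ if $\limsup N^{-1/p}R_N=\infty$ a.s. for every coupling with i.i.d. standard normal $Z_i$ and every bounded sequence $(\sigma_i)$.

**Theorem 2.**

*(a) If $\mathbb ET<\infty$, the approximation fails for every centered $F\in L^1(\mathcal F_T)$ that is not in $L^p$.*

*(b) If $\mathbb ET=\infty$, the approximation fails for some centered $F\in L^p(\mathcal F_T)$.*

**Proof :** Under any coupling, $\max_{i\le N}\sigma_i|Z_i|=O(\sqrt{\log N})$ a.s. It therefore suffices to find large increments of $S$ over short intervals.

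(a) Fix $c>0$ and let $A_n=\{|F_n|>cn^{1/p}\}$. Then $\sum\mathbb P(A_n)=\infty$. For $n<l$, the events $A_n\cap\{T_n\le l-n\}$ and $\{T_n>l-n\}$ are each independent of $A_l$. Hence

$$\mathbb P(A_n\cap A_l)\le\big(\mathbb P(A_n)+\mathbb P(T>l-n)\big)\mathbb P(A_l).$$

The count $\nu_N=\sum_{n\le N}1_{A_n}$ thus satisfies $\operatorname{Var}\nu_N\le(1+2\mathbb ET)\,\mathbb E\nu_N$. By Chebyshev's inequality and monotonicity, $\nu_N\to\infty$ a.s. Since $c$ is arbitrary, $\limsup n^{-1/p}|F_n|=\infty$ a.s. We conclude from $|F_n|\le2R_{n+1}+\sigma_{n+1}|Z_{n+1}|$.

(b) We let one rare coordinate give a large value to all the runs that read it. For $j\ge1$, choose $k_j$ with $m_j:=m(k_j)\ge16^j$. Put $h_0=0$, and choose integers $h_j\ge e^{k_j}$ with $h_j-k_j\ge2h_{j-1}$. Define

$$A_j=\{U_k\le1/h_j\text{ for some }k\le T\wedge k_j\},\qquad y_j=2^{-j}(h_j/m_j)^{1/p},\qquad H=\sum_jy_j1_{A_j}.$$

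Each $A_j$ belongs to $\mathcal F_T$. Since $\{T\ge k\}$ is independent of $U_k$, we have $\mathbb P(A_j)\le m_j/h_j$. Thus $\|H\|_p\le1$. Take $F=H-\mathbb EH$.

For $h_j<l\le2h_j$, let

$$L'_l=\#\{n:\ l-k_j\le n<l,\ n+T_n\ge l\}.$$

This variable depends only on $U_{l-k_j+1},\dots,U_{l-1}$, and its mean is $m_j$. The argument for (7) gives $\mathbb E\binom{L_l'}2\le m_j^2$, so $\mathbb E(L_l')^2\le3m_j^2$. By the Paley–Zygmund inequality, $\mathbb P(L_l'\ge m_j/2)\ge1/12$.

Let $\nu_j$ count the $l\in(h_j,2h_j]$ such that $L_l'\ge m_j/2$ and $U_l\le1/h_j$. Then $\mathbb E\nu_j\ge1/12$. Also $\mathbb E\nu_j^2\le2$, because $\nu_j$ is bounded by a binomial variable of mean 1. Hence $\mathbb P(\nu_j>0)\ge1/288$. The $\nu_j$ depend on disjoint sets of coordinates, so almost surely infinitely many of them are positive.

If $l$ is counted in $\nu_j$, then $H\circ\theta^n\ge y_j$ for each $n$ counted in $L_l'$. Since $H\ge0$, $\mathbb EH\le1$ and $m_j^{1-1/p}\ge4^j$,

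$$S_l-S_{l-k_j}\ge\tfrac12y_jm_j-k_j\ge2^{j-1}h_j^{1/p}-\log h_j.$$

The Gaussian increment over the same interval is $O((\log h_j)^{3/2})$. Therefore $\limsup_jh_j^{-1/p}R_{2h_j}=\infty$ a.s. ∎

**Remarks :**

1/ For each given stopping time, the approximation (4) holds for all centered $F\in L^p(\mathcal F_T)$ if and only if $\mathbb ET<\infty$.

2/ For an integrable stopping time, it holds for a given $F$ if and only if $\mathbb E|F|^p<\infty$, exactly as for independent samples.

### 3.3 Rate Of Approximation Without A First Moment.

**Theorem 3.** *Let $2<p<\infty$ and $\frac p{2p-2}<\alpha<1$. Put $\gamma=1-\alpha(1-\frac1p)$, so that $\frac1p<\gamma<\frac12$.*

*(a) Let $\mathbb ET^\alpha<\infty$ and let $F\in L^p(\mathcal F_T)$ be centered. Then the limit in (1) exists and is finite. There is a coupling with $\sigma_i=\sigma$ such that $N^{-\gamma}R_N\to0$ a.s. and in $L^p$.*

*(b) For every positive sequence $b_N=o(N^\gamma)$, there are $T$ and $F$ as in (a) such that $\sigma=0$ and $S_N/b_N$ is not bounded in probability.*

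**Proof :** (a) Take $q=p$. By the definition of $r$ and by (8), both $r(K)^p$ and $\mathbb EY_K^p$ are at most $CK\,m(K)^{p-1}$. Since $p\gamma=1+(1-\alpha)(p-1)$,

$$K^{-p\gamma}\big(r(K)^p+\mathbb EY_K^p\big)\le C\big(K^{\alpha-1}m(K)\big)^{p-1}.$$

For any integers $K_k\ge1$ with $K_{k+1}\ge2K_k$, summing two geometric series gives $\sum_kK_k^{\alpha-1}(T\wedge K_k)\le C_\alpha T^\alpha$. The right side above is therefore summable along every such sequence. This proves (15), and also (19).

Lemma 3 and the assembling step of Theorem 1 now give the approximation, with $\sigma_i$ equal to a constant $s$. Finally, $\big|\|S_N\|_2-s\sqrt N\big|\le\|R_N\|_2=o(\sqrt N)$, so $\sigma$ exists and equals $s$.

(b) For $j\ge1$, choose increasing integers $h_j$ so large that $b_{h_j}\le4^{-j}h_j^\gamma$ and $n_j:=\lfloor2^{-j}h_j^{1-\alpha}\rfloor\ge8$. Put $\pi_j=n_j/h_j$ and $y_j=h_j^{\alpha/p}$. Then

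$$\pi_jh_j^\alpha=\pi_jy_j^p\le2^{-j},\qquad2^{-j-1}h_j^\gamma\le y_jn_j\le2^{-j}h_j^\gamma.$$

Take disjoint intervals $I_j\subset[0,1]$ of lengths $\pi_j$. Let $\eta_{j,i}=\pm1$ according to the half of $I_j$ in which the $i$-th visit of $(U_n)$ to $I_j$ falls. Given all the visit times, these signs are independent and symmetric.

On $\{U_1\in I_j\}$, let $T$ be the time of the $2n_j$-th visit to $I_j$, and let

$$F=\frac{y_j}{\sqrt{n_j}}\Big(\sum_{i=1}^{n_j}\eta_{j,i}-\sum_{i=n_j+1}^{2n_j}\eta_{j,i}\Big).$$

If $U_1$ lies in no $I_j$, let $T=1$ and $F=0$. Then $F$ is centered and $\mathcal F_T$-measurable. Jensen's inequality gives $\mathbb ET^\alpha\le1+\sum\pi_j(2h_j)^\alpha<\infty$. Khintchine's inequality gives $\mathbb E|F|^p\le C\sum\pi_jy_j^p<\infty$.

Let $\nu_j$ be the number of visits to $I_j$ up to time $N$, and let $\tau_j(i)=(n_j-|i-n_j|)^+$. Summing the runs gives

$$S_N=\sum_j\frac{y_j}{\sqrt{n_j}}\sum_{i\ge1}\big(\tau_j(i)-\tau_j(i-\nu_j)\big)\eta_{j,i}.$$

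For each $j$, at most $4n_j$ of the differences are nonzero, and each is at most $n_j\wedge\nu_j$ in modulus. Since $\mathbb E\nu_j=Nn_j/h_j$,

$$\frac1N\mathbb ES_N^2\le4\sum_j(y_jn_j)^2\min\Big(\frac1N,\frac1{h_j}\Big).$$

The $j$-th term of the sum is at most $4^{-j}$ and tends to $0$ as $N\to\infty$. Hence $\sigma=0$.

Now take $N=h_j$. By Chebyshev's inequality, $\nu_j\ge n_j/2$ with probability at least $1/2$. On this event, $\tau_j(i)-\tau_j(i-\nu_j)=i\wedge\nu_j\ge i/2$ for $i\le n_j$. The conditional variance of $S_N$ given the visit times is then at least $(y_jn_j)^2/12$. The Paley–Zygmund inequality for sums of signs gives

$$\mathbb P\big(|S_{h_j}|\ge y_jn_j/5\big)\ge1/24.$$

Since $y_jn_j\ge2^{j-1}b_{h_j}$, the sequence $S_N/b_N$ is not bounded in probability. ∎

**Remark :** Like the sharpness statement in [10, Proposition 2.5], part (b) uses a vanishing asymptotic variance. We do not know the best exponent in Theorem 3 among functionals with $\sigma>0$.

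## 4 ILLUSTRATION.

### 4.1 A First Passage Problem.

Let $\Sigma_n=h(U_1)+\dots+h(U_n)$, where $h\ge-1$ is integrable with mean $-\mu<0$. Let $T=\inf\{n\ge1:\Sigma_n<0\}$. Wald's identity at time $T\wedge n$ gives $\mathbb ET\le1/\mu$.

On the other hand, $T\ge h(U_1)$. If $h$ has no moment of order greater than 1, then neither has $T$, and [1, Theorem 1] does not apply. Our Theorem 1 applies to every centered $L^p$ functional of the stopped walk. In particular $F=\Sigma_T-\mathbb E\Sigma_T$ is bounded, so for each $\varepsilon>0$ there is a coupling with $\sigma_i=\sigma$ and $R_N=o(N^\varepsilon)$ a.s.

### 4.2 Comparison With Dependence Coefficients.

Let $T\ge2$ be a function of $U_1$, let $\eta_i=\operatorname{sign}(2U_i-1)$, and let $F=g(T)\,\eta_2\cdots\eta_T$. For $j\ge2$,

$$\delta_{j,p}^{\,p}=2^{p-1}\,\mathbb E\big[|g(T)|^p1_{\{T\ge j\}}\big].$$

- Take $g=1$ and $\mathbb P(T\ge j)\asymp j^{-r}$. Condition (3) holds only when $r>\frac{3p}2-1$. Theorem 1 applies for all $p$ as soon as $r>1$.
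- Take $T-1$ geometric, and choose $g$ with $|g(j)|^p\,\mathbb P(T=j)=j^{-2}$. Then $F\in L^p$ and Theorem 1 applies. Yet $\delta_{j,p}\asymp j^{-1/p}$ is not even summable.

## 5 CONCLUSION.

Suppose that one sample needs a finite mean number of random calls. Then, for every $2\le p<\infty$, the shift method admits a Gaussian approximation with error $o(N^{1/p})$ under the same moment condition as the Monte Carlo method, with converging variances when $p=2$. No stopping time with infinite mean has this property for all its $L^p$ functionals. We leave open whether a logarithmic error is possible for bounded functionals of an integrable stopping time.
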